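# One Parity Argument Can Replace the Case Analysis for PESP on Wheel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebchen and Swarat studied infeasible instances of the Periodic Event Scheduling Problem (PESP) on wheel graphs with an even number $n\ge4$ of vertices. For period times $T\ge6$, they showed that the first Chvátal closure of the pure integer formulation contains a point that satisfies all change-cycle inequalities, whereas the second closure is empty.

We give a short proof, which works for every integer $T\ge3$. Their case analysis of Chvátal–Gomory multipliers is replaced by a single observation: a sum of integers can only be odd if one of its terms is odd. The same observation handles the change-cycle inequalities. We also include a short proof of their lower bound of $T/2$, for even $T$, on the Chvátal rank of an instance with two events.

## 1 Introduction

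Integer programming has been used to compute timetables that went into daily operation, for instance at Berlin Underground [5]. The standard model is the Periodic Event Scheduling Problem (PESP) of Serafini and Ukovich [13]. Its linear relaxation is weak, and it is commonly tightened by the cycle inequalities of Odijk [11] and the change-cycle inequalities of Nachtigall [10].

Liebchen and Swarat [6] showed where these cuts stop. Extending an example of T. Lindner [9], they defined infeasible instances on the wheel graphs $W_n$, for even $n\ge4$ and period time $T\ge6$. Their main result has three parts:

- the first Chvátal closure is nonempty [6, Theorem 8];
- it remains nonempty when all change-cycle inequalities are added [6, Proposition 2];
- the second closure is empty, as certified by two multi-circuit cuts [6, Theorem 9].

The work lies in the first part. Its proof normalizes the multipliers of an arbitrary cut, distinguishes cases by their total weight on the outer circuit, and checks the resulting lists of inequalities. The second part requires a separate computation, which is only sketched in [6].

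The closest later work is on flip inequalities. N. Lindner and Liebchen [7] introduced them as a common generalization of cycle and change-cycle inequalities, and N. Lindner and Masing [8] identified them with split cuts. As far as we recall, a wheel instance also serves in [7] to show that flip inequalities can fail to detect infeasibility, and we claim no priority for that fact. The closures in [8] treat event times as continuous. The cuts in [6], and here, may exploit their integrality as well.

Our proof never looks at multipliers. We write twice a suitable point $y$ as a sum of integer vectors $d$ for which both $y+\frac12d$ and $y-\frac12d$ lie in the relaxation. Parity then gives the first two parts at once. Protecting a fractional point by nearby half-integral points is a classical technique, see Chvátal, Cook and Hartmann [2] and, for split cuts, Cornuéjols and Li [4]. Our contribution is the choice of point and directions that makes it apply to the wheel instances. For the third part we keep the argument of [6], which is already short.

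Sections 2 and 3 fix the notation. In Section 4 we prove all three parts, for even $n\ge4$ and every integer $T\ge3$. Section 5, which is independent of it, proves the rank bound of [6, Corollary 1] for even $T$. No result of [6] is assumed.

## 2 The Integer Program

A PESP instance consists of a directed graph $D=(V,A)$, an integer period time $T$, and integer bounds $\ell_a\le u_a$ on the arcs. There is a potential $\pi_i$ for each vertex and an offset $p_a$ for each arc. The *tension* of an arc $a=(i,j)$ is the linear form

$$x_a:=\pi_j-\pi_i+Tp_a .$$

The linear relaxation is

$$P:=\{(\pi,p)\in\mathbb R^V\times\mathbb R^A \mid \ell_a\le x_a\le u_a\ \text{ for all } a\in A\}. \tag{1}$$

As in [6], both $\pi$ and $p$ are integer variables, and no explicit bounds are imposed on them. Remark 2 covers the bounded version.

Let $C$ be an oriented circuit with forward arcs $C^+$, backward arcs $C^-$, and incidence vector $\gamma\in\{0,\pm1\}^A$. We write $x^\pm$, $\ell^\pm$, $u^\pm$ for the sums of the tensions and of the bounds over $C^\pm$. The potentials cancel around $C$, so

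$$x^+-x^-=T\,\gamma^{\mathsf T}p. \tag{2}$$

## 3 Chvátal Closures and Known Inequalities

Let $K$ be a rational polyhedron. If $c$ is an integer vector and $c^{\mathsf T}v\le\delta$ holds for all $v\in K$, then $c^{\mathsf T}v\le\lfloor\delta\rfloor$ is a *Chvátal–Gomory cut* of $K$. The *Chvátal closure* $K'$ is the set of points of $K$ that satisfy all these cuts [1]. By Farkas' lemma, this agrees with the definition by nonnegative multipliers. Put $K^{(0)}:=K$ and $K^{(t+1)}:=(K^{(t)})'$. The *Chvátal rank* of $K$ is the least $t$ for which $K^{(t)}$ is the convex hull of the integer points of $K$.

By (2), the *cycle inequality* [11]

$$\gamma^{\mathsf T}p\le\left\lfloor \frac{u^+-\ell^-}{T}\right\rfloor \tag{3}$$

is a Chvátal–Gomory cut of $P$. So are the *reversed-arc cuts* of [6], which round down the maximum over the box $\ell\le x\le u$ of the form $x_a+(x^+-x^-)/T=x_a+\gamma^{\mathsf T}p$, where $a\in C^-$.

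A *multi-circuit cut* [6] arises when the incidence vector of an oriented circuit is a combination $\gamma=\sum_k\lambda_k\gamma_k$ of those of other oriented circuits, with $0<\lambda_k<1$. It reads $\gamma^{\mathsf T}p\le\lfloor\sum_k\lambda_k\beta_k\rfloor$, where $\beta_k$ is the right-hand side of (3) for $\gamma_k$. This is a Chvátal–Gomory cut of $P^{(1)}$.

Finally, let $\alpha\in\{0,\dots,T-1\}$ be the residue of $\ell^--\ell^+$ modulo $T$. The *change-cycle inequality* [10] of $C$ is

$$(T-\alpha)(x^+-\ell^+)+\alpha\,(x^--\ell^-)\ \ge\ \alpha(T-\alpha). \tag{4}$$

For $\alpha>0$, solving for $x^-$ gives the slope–intercept form used in [6]. The usual proof of validity needs only one number to be an integer. We recall it in this form.

**Lemma 1 (cf. [10]).** *Inequality (4) holds at every point of $P$ at which $\gamma^{\mathsf T}p$ is an integer.*

*Proof.* The numbers $x^+-\ell^+$ and $x^--\ell^-$ are nonnegative, and by (2) their difference lies in $\alpha+T\mathbb Z$. Hence the first is at least $\alpha$, or the second is at least $T-\alpha$. Either implies (4). □

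## 4 The Instances on Wheel Graphs

Let $n\ge4$ be even and let $T\ge3$. The wheel $W_n$ has a hub $h$ and outer vertices $i=1,\dots,n-1$, which we count modulo $n-1$. Its arcs are the spokes $s_i=(h,i)$, with bounds $[0,1]$, and the outer arcs $r_i=(i,i+1)$, with bounds $[1,T-1]$. Throughout this section, $P$ is the relaxation (1) of this instance.

Define the point $y$ by

$$\pi_h=0,\qquad p_{s_i}=0,\qquad \pi_i=\tfrac12,\qquad p_{r_i}=\tfrac12\qquad(i=1,\dots,n-1).$$

Its tension is $\frac12$ on each spoke and $\frac T2$ on each outer arc, so $y\in P$. The following lemma is the core of the proof.

**Lemma 2.** *For every integer vector $c$, the point $y$ is the midpoint of two points $v,w\in P$, possibly equal, such that $c^{\mathsf T}v$ and $c^{\mathsf T}w$ are integers.*

*Proof.* Let $e_i$ and $f_i$ be the unit vectors of the coordinates $\pi_i$ and $p_{r_i}$, respectively, and put $g_i:=f_i+e_i-e_{i+1}$. Then

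$$2y=\sum_i e_i+\sum_i g_i. \tag{5}$$

All the points $y\pm\frac12e_i$ and $y\pm\frac12g_i$ lie in $P$. Indeed, their spoke tensions are $0$, $\frac12$ or $1$. At $y+\frac12g_i$ and $y-\frac12g_i$, the arc $r_i$ has tension $T-1$ and $1$, respectively. In every other case, an outer arc keeps its offset and at most one of its end potentials moves, by $\frac12$. Its tension thus lies in $[\frac{T-1}2,\frac{T+1}2]\subseteq[1,T-1]$.

If $c^{\mathsf T}(2y)$ is even, take $v=w=y$. If it is odd, then $c^{\mathsf T}d$ is odd for some summand $d$ in (5), and we take $v=y+\frac12d$ and $w=y-\frac12d$. □

**Theorem 1.** *For even $n\ge4$ and $T\ge3$, we have $y\in P^{(1)}$. In particular, $P^{(1)}\ne\emptyset$, and $y$ satisfies all cycle inequalities and all reversed-arc cuts.*

*Proof.* Let $c$ be an integer vector whose values on $P$ are at most $\delta$, and take $v,w$ from Lemma 2. The integers $c^{\mathsf T}v$ and $c^{\mathsf T}w$ are at most $\lfloor\delta\rfloor$. Hence so is their mean $c^{\mathsf T}y$. □

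**Proposition 1.** *For even $n\ge4$ and $T\ge3$, the point $y$ satisfies all change-cycle inequalities.*

*Proof.* Apply Lemma 2 to the linear form $\gamma^{\mathsf T}p$. By Lemma 1, both $v$ and $w$ satisfy (4), and hence so does their midpoint. □

To complete the picture, we reproduce the argument of [6] for the second closure.

**Theorem 2.** *For even $n\ge4$ and $T\ge3$, we have $P^{(2)}=\emptyset$, and two multi-circuit cuts certify this. The instance is infeasible.*

*Proof.* For the circuit through $h,\,i,\,i+1,\,i+2$, put

$$q_i:=p_{s_i}+p_{r_i}+p_{r_{i+1}}-p_{s_{i+2}}.$$

By (2), we have $1\le Tq_i\le2T-1$ on $P$. The cycle inequalities of the two orientations of this circuit are therefore $q_i\le1$ and $-q_i\le-1$. Since $\frac12\sum_iq_i=\sum_ip_{r_i}$ and $n-1$ is odd, they yield the multi-circuit cuts

$$\sum_ip_{r_i}\le\left\lfloor\frac{n-1}2\right\rfloor=\frac n2-1
\qquad\text{and}\qquad
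-\sum_ip_{r_i}\le\left\lfloor-\frac{n-1}2\right\rfloor=-\frac n2 .$$

These contradict each other. The derivation applies to every point of $P$ with integer $p$, so there is no such point. □

*Remark 1.* The point used in [6] is $y_1$, given by $\pi=\mathbf 0$, $p_{s_i}=\frac1{2T}$, $p_{r_i}=\frac12$. It has the same tensions as $y$, so $P$ is invariant under translation by all real multiples of $y_1-y$. Every linear form that is bounded above on $P$ thus takes the same value at both points. Hence Theorem 1 and Proposition 1 hold for $y_1$, too. The advantage of $y$ is that it is half-integral.

*Remark 2.* All the points in Lemma 2 lie in the unit cube. The three results for $y$ therefore remain true if bounds such as $0\le\pi\le T-1$ and $0\le p\le1$ are added to (1). Moreover, Lemma 2 shows that $y$ lies in the split closure [3] of $P$, even when all variables are declared integer.

*Remark 3.* The bound $T\ge3$ in Theorem 1 is best possible. For $T=2$, every outer arc has tension $1$. Then $\sum_ip_{r_i}=\frac{n-1}2$ holds on $P$ itself, and $P^{(1)}$ is empty.

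## 5 The Rank Bound on Two Events

Let $T\ge2$ be even. The instance of [6, Section 4] has two parallel arcs. In terms of their tensions and the difference $z$ of their offsets, its relaxation is

$$R=\{(x_1,x_2,z)\mid \tfrac T2\le x_1\le\tfrac{3T}2-1,\ \ 0\le x_2\le T-1,\ \ x_1-x_2=Tz\}.$$

Its change-cycle inequality (4) is $x_1+x_2\ge T$. Half-integrality again gives a short proof, which follows the classical example of a triangle of large Chvátal rank, see [12, Chapter 23].

**Proposition 2 ([6]).** *Let $T\ge2$ be even. For every integer $0\le k<\frac T2$, the point $Q_k=(\frac{T+k}2,\frac k2,\frac12)$ lies in $R^{(k)}$ and violates the change-cycle inequality. Hence the Chvátal rank of $R$ is at least $\frac T2$.*

*Proof.* At $Q_k$ we have $x_1+x_2=\frac T2+k<T$, and clearly $Q_0\in R$. The integer points $U_0=(\frac T2,\frac T2,0)$ and $U_1=(T,0,1)$ of $R$ lie in every closure, and their midpoint is $Q_{T/2}$.

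Let $1\le k<\frac T2$ and assume $Q_{k-1}\in R^{(k-1)}$. The point $Q_k$ is a convex combination of $Q_{k-1},U_0,U_1$ with positive weights. Let $c$ be an integer vector whose values on $R^{(k-1)}$ are at most $\delta$.

If $c$ is constant on these three points, then $c^{\mathsf T}Q_k=c^{\mathsf T}U_0$ is an integer that is at most $\delta$. Otherwise, one of the three values exceeds $c^{\mathsf T}Q_k$. All values lie in $\frac12\mathbb Z$, so

$$\lceil c^{\mathsf T}Q_k\rceil\le c^{\mathsf T}Q_k+\tfrac12\le\delta .$$

In both cases $c^{\mathsf T}Q_k\le\lfloor\delta\rfloor$. Thus $Q_k\in R^{(k)}$. □

## 6 Conclusions

On the wheel instances with even $n\ge4$ and $T\ge3$, one identity, namely (5), explains why neither the first Chvátal closure nor the change-cycle inequalities detect infeasibility. It suffices to check two kinds of directions against the arc bounds, and no cut has to be listed. It would be interesting to find similar decompositions for PESP instances that survive several rounds of split cuts.
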